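# How Much Training Data Must Be Kept to Debias under Covariate Shift?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression is trained on $T$ observations and later used to estimate a parameter of a target population that was unknown at training time. Debiasing gives parametric accuracy, but it needs access to the training data. We determine how much of those data must be kept. For approximately sparse regression on a large dictionary of $p$ functions, we find the minimax error attainable from a $B$-bit summary of the training sample, for every $B\ge T$, up to an arbitrarily small power of $T$.

The answer has a discontinuity. Let $\zeta>1/2$ be the sparsity index of the regression, and let the two samples have comparable sizes. If $\zeta>1$, then about $p$ numbers give the parametric rate in any target population. If $\zeta<1$, then about $pT^{2/(2\zeta+1)}$ bits are necessary and sufficient, which approaches the size of the whole sample as $\zeta\downarrow1/2$. When the shift has its own sparsity index $\eta$, the jump occurs on the curve $(1+\zeta)(1+2\eta)=2$. One query from the target site reduces the total communication to $O(T\log p)$ bits.

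## 1 Introduction

A fitted model is often used long after training, by analysts who cannot see the training sample. Each analyst has covariates from a new population and wants an average outcome or a policy effect there. Averaging the model's predictions inherits its regularization bias, so something besides the model has to be released.

Chernozhukov, Newey, Newey, Singh and Syrgkanis (2023) remove this bias with balancing weights learned from both samples. For the lasso they obtain root-$N$ inference from $N$ target observations when the regression has sparsity index $\zeta>1/2$, with no sparsity rate for the weights. They also observe that their correction uses the training sample only through a Gram matrix and a vector of residual cross products. When $p>T$, however, the Gram matrix is as large as the sample. Can a smaller object take its place?

We answer this question for arbitrary summaries. The trainer holds the whole sample and has unlimited computing power, but does not know the target. Write $s\approx T^{1/(2\zeta+1)}$ for the effective sparsity, and suppose $N\asymp T$. The fitted model alone has error $(s/T)^{1/2}$. We show that $p$ additional numbers reduce this to $T^{-1/2}+(s/T)^{3/4}$. If the second term dominates, no summary can improve on it until its size reaches $p(sT)^{1/2}$, and the parametric rate requires size $ps^2$. These statements hold up to small powers of $T$.

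With unrestricted access to the data, linear functionals of sparse regressions are treated by Cai and Guo (2017), Athey et al. (2018), Cai et al. (2021) and Hirshberg and Wager (2021). The threshold $\zeta=1/2$ is due to Bradic et al. (2019). These methods choose their weights after seeing the functional. Kim et al. (2022) train one predictor to serve a prespecified class of shifts, and Sheng et al. (2026) summarize the target sample instead of the training sample.

In distributed sparse regression, each machine can send a debiased lasso vector of length $p$ (Lee et al., 2017; Battey et al., 2018). The lower bounds of Zhang et al. (2013) and Braverman et al. (2016) for regression are at most of that order per machine, and they arise because the sample is divided. Dagan and Shamir (2018) and Hadar et al. (2019) bound the communication needed to learn correlations from divided data. Here the training sample is undivided, and the lower bound can still exceed $p$ by almost a factor $T$.

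Several of our tools are borrowed. The estimator strengthens the approximate inverse of Javanmard and Montanari (2014), and it thresholds a debiased vector as in Lee et al. (2017). The use of hypercontractivity against one-way messages follows Gavinsky et al. (2008). Moment matching follows Lepski et al. (1999), and the confusion of a common shift with sparse effects is the phenomenon studied by Kotekal and Gao (2024). The main new step is Lemma 3. It shows that a short summary cannot reveal whether a confounder is one of the recorded covariates or is unobserved.

## 2 The method and theory

### 2.1 Parameters of interest and summaries of the training data

The training data are $(Y_t,X_t)$, $t\le T$, and the target data are $Z_i$, $i\le N$. The parameter is $\theta_0=E\{m(Z,\gamma_0)\}$, where $\gamma_0(X)=E(Y\mid X)$ and $m$ is linear in its second argument. For a dictionary $b=(b_1,\dots,b_p)^\top$, put
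$$U=\{m(Z,b_j)\}_{j\le p},\qquad M=E(U),\qquad Q=E\{b(X)b(X)^\top\}.$$
We write $\|\cdot\|$ for the Euclidean norm and $L=\log p$. The vector $a^{(j)}$ keeps the $j$ largest entries of $a$ in absolute value and sets the others to zero.

Fix $\zeta>1/2$, $0\le\eta<1/2$, and a constant $C_0$ that is sufficiently large given $\zeta$.

**Assumption 1** (Sampling and tails). The two samples are independent, and each is independent and identically distributed. The eigenvalues of $Q$ lie in $[1/C_0,C_0]$. The bound $E\exp(V^2/C_0^2)\le2$ holds for $V=a^\top b(X)$ and $V=a^\top U$ whenever $\|a\|=1$. It also holds, conditionally on $X$, for $V=Y-\gamma_0(X)$.

**Assumption 2** (Approximate sparsity). The regression is $\gamma_0=b^\top\beta$ with $\|\beta\|\le C_0$, and for all $j\ge1$,
$$\|\beta-\beta^{(j)}\|\le C_0j^{-\zeta},\qquad \|M-M^{(j)}\|\le C_0j^{-\eta}.$$

Thus $\theta_0=M^\top\beta$. Assumption 1 implies $\|M\|\le C_0$, which is mean square continuity on the span of the dictionary. The leading case $\eta=0$ therefore puts no further restriction on the shift.

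A *summary* is a function $F$ of the training data with at most $2^B$ values. An estimator $\hat\theta$ is a function of $F$ and the target data. Both may use shared randomness. Fix $q_0\in(0,1/4]$. Let $R(B)$ be the infimum of the numbers $r$ for which some summary and estimator satisfy
$$\Pr(|\hat\theta-\theta_0|>r)\le q_0$$
under every law of $\{Y,b(X)\}$ and $U$ that obeys Assumptions 1 and 2. Equivalently, $R(B)$ is the smallest half-width of a uniformly valid confidence interval of fixed length.

Define
$$s=\lceil T^{1/(2\zeta+1)}\rceil,\qquad n=B/p,\qquad k_1=\min(s,1/n),\qquad k_2=\min\{(sT)^{1/2},\,sT/n\}.$$
Up to a logarithm, $n$ is the number of training observations that fit in the summary. It may be less than one. The rate that governs the problem is
$$r(B)=\frac{k_1^{1/2-\eta}}{T^{1/2}}+\frac{s^{1/2}k_2^{1/2-\eta}}{T}.\tag{1}$$

### 2.2 Debiased estimation from a summary

Below, $C$ and $c$ denote large and small constants, chosen in order of appearance. Let $\lambda=(L/T)^{1/2}$, and let $\mathcal S(a,\tau)$ denote entrywise soft thresholding at level $\tau$. If $n>T$, use the construction for $n=T$. Split the training sample into three folds of size $\lfloor T/3\rfloor$, and write $P_1,P_2$ for averages over the first two.

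**The fitted model.** Let $\hat Q=P_1(bb^\top)$ and $\bar k=\lceil(sT)^{1/2}\rceil$. Let $\|A\|_{(j)}$ be the largest operator norm of a $j\times j$ submatrix of $A$. Using only the covariates of the first fold, choose $\hat\Omega$ such that
$$\|\hat\Omega\hat Q-I\|_{(j)}\le C\lambda j^{1/2}\quad(1\le j\le\bar k),\qquad \|\hat\Omega\hat Q\hat\Omega^\top\|_{(\bar k)}\le C.\tag{2}$$
Obtain $\hat\beta$ by rounding the entries of $\mathcal S\{\hat\Omega P_1(bY),C\lambda\}$ toward zero to multiples of $\lambda$. Store $\hat\beta$.

**A correction computed in advance.** Let
$$\hat\Delta=\hat\Omega P_1\{b(Y-b^\top\hat\beta)\},\qquad f=\min(1,cn/L).$$
Keep each entry of $\hat\Delta$ independently with probability $f$, and divide it by $f$. Set the other entries to zero and store the result $\tilde\Delta$.

**A correction computed at the target.** This part is used only if $n>(sT)^{1/2}$. Store $\hat c=P_2\{b(Y-b^\top\hat\beta)\}$. From the third fold, store $H=\lceil C_0^2\log T\rceil$ disjoint batches of $n_1=\lfloor cn/L^2\rfloor$ vectors $b(X_t)$. Call their Gram matrices $\hat Q_0,\dots,\hat Q_{H-1}$.

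The analyst computes $\hat M=N^{-1}\sum_iU_i$ and $\mu=\mathcal S\{\hat M,C(L/N)^{1/2}\}$. With $k=\lceil k_2\rceil$, the balancing coefficients are
$$h_0=\mu-\mu^{(k)},\qquad h_{i+1}=\mathcal S\big\{(I-\hat Q_i/C_0)h_i,\ C(L/n_1)^{1/2}\|h_i\|\big\},\qquad \hat\rho=\frac1{C_0}\sum_{i<H}h_i.\tag{3}$$
This is a Neumann series for $Q^{-1}h_0$ that discards the small entries of the residual at each step.

Let $j_0=\lfloor1/f\rfloor$ if $f<1$, and $j_0=0$ if $f=1$. The estimator is
$$\hat\theta=\hat M^\top\hat\beta+\{\mu^{(k)}-\mu^{(j_0)}\}^\top\tilde\Delta+\hat\rho^\top\hat c.\tag{4}$$
The second term is omitted if $f\le1/s$, and the third if $n\le(sT)^{1/2}$.

### 2.3 Large sample theory

Constants may depend on $\zeta,\eta,C_0,q_0$, and in Theorem 2 also on $\delta$.

**Theorem 1** (Attainable accuracy). *There are $C,K$ such that, if $T\ge K$, $T\le p\le\exp(T^{1/K})$, $N\ge1$ and $B\ge T$, then the estimator (4) gives*
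$$R(B)\le C\{N^{-1/2}+T^{-1/2}+L^2r(B)\}.$$
*The first term of (1) can be deleted when $B\ge CpL$.*

**Theorem 2** (Lower bound for every summary). *For every $\delta>0$ there are $c>0$ and $K$ such that, if $T\ge K$, $T^K\le p\le\exp(T^{1/K})$, $N\ge1$ and $B\ge T$, then*
$$R(B)\ge c\{N^{-1/2}+T^{-1/2}+T^{-\delta}r(B)\}.$$
*The bound already holds for $m(Z,\gamma)=\gamma(Z)$, $b(x)=x$, Gaussian data and exactly sparse $\beta$. The term $T^{-\delta}r(B)$ remains if the analyst knows the target distribution.*

For $\eta=0$, $1/2<\zeta<1$ and $N\ge T$, the two theorems give five regimes.

| Bits per dictionary element, $n$ | Minimax error, up to $T^{\pm\delta}$ |
|---|---|
| $n\le 1/s$ | $(s/T)^{1/2}$ |
| $1/s\le n\le T^{1/2}s^{-3/2}$ | $(Tn)^{-1/2}$ |
| $T^{1/2}s^{-3/2}\le n\le(sT)^{1/2}$ | $(s/T)^{3/4}$ |
| $(sT)^{1/2}\le n\le s^2$ | $s(Tn)^{-1/2}$ |
| $n\ge s^2$ | $T^{-1/2}$ |

**Example** (A long plateau). Let $\zeta=3/4$. The fitted model has error $T^{-0.3}$. A summary of $p$ bits has error $T^{-0.45}$, and the best summary of $pT^{0.7}$ bits does no better. Error $T^{-0.5}$ requires $pT^{0.8}$ bits.

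**Corollary 1** (Size of a root-$N$ summary). *Suppose $N\asymp T\to\infty$, $\log p/\log T\to\infty$ and $\log p=T^{o(1)}$. Put*
$$B^*=\begin{cases}p,&(1+\zeta)(1+2\eta)>2,\\ ps^2(s/T)^{2\eta/(1-2\eta)},&(1+\zeta)(1+2\eta)<2.\end{cases}$$
*For every $\delta>0$, $N^{1/2}R(B)$ is bounded if $B\ge B^*T^\delta$, and it diverges if $B\le B^*T^{-\delta}$. In the second case $B^*>p(sT)^{1/2}$ for large $T$, so the exponent of $B^*$ jumps across the curve.*

*Proof.* The first term of (1) equals $T^{-1/2}$ at $n=1$. The second equals $T^{-1/2}$ when $k_2=k^*=(T/s)^{1/(1-2\eta)}$. Since $T\asymp s^{2\zeta+1}$, the number $k^*$ is polynomially smaller than $(sT)^{1/2}$ exactly when $2\zeta/(1-2\eta)<\zeta+1$. This is the condition $(1+\zeta)(1+2\eta)<2$, and then $k_2=k^*$ at $n=sT/k^*=B^*/p$. Under the reverse inequality, the second term is polynomially smaller than $T^{-1/2}$ for every $n$. Apply Theorem 1, and Theorem 2 with a sufficiently small exponent. ∎

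The cost arises because the summary is written before the target is known.

**Proposition 1** (One query). *Under the conditions of Theorem 1 on $T$ and $p$, suppose the analyst may first send one message to the trainer. Then $O(T\log p)$ bits in total give error at most $C(N^{-1/2}+T^{-1/2})$ with probability $1-q_0$.*

### 2.4 The source of the exponent 3/4

We give the idea for $\eta=0$; the proofs are in the appendices. Let the target shift $k$ covariates in a direction $v$. A correlation between $v^\top X$ and $Y$ has two possible explanations.

The shifted covariates may affect $Y$ directly. Sparsity allows an undetectable effect of this kind, of size $s(Tk)^{-1/2}$. Alternatively, they may be correlated with $s$ other covariates that affect $Y$. A trainer who does not know $v$ misses such a correlation up to size $(k/T)^{1/2}$, and it mimics an effect of size $(sk)^{1/2}/T$.

The two sizes agree at $k=(sT)^{1/2}$, where they equal $(s/T)^{3/4}$. The analyst knows $v$ and could tell the explanations apart, but only with enough information about the training covariates to find the confounders.

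## 3 Discussion

With full access to the training data, every index $\zeta>1/2$ gives the parametric rate. With a summary, this range splits in two. Above the curve $(1+\zeta)(1+2\eta)=2$, the trainer can debias once and release one extra vector. Below it, no release of comparable size is enough, whatever models or sketches it contains. The Gram matrix in the estimator of Chernozhukov et al. (2023) thus reflects a real requirement of the problem.

The results have limits. The lower bound loses a factor $T^\delta$ and needs $p$ to exceed a power of $T$ that depends on $\delta$. Our dictionary is sub-Gaussian and well conditioned, whereas theirs is bounded, so the two models are not nested. We determine rates and not efficiency constants. Finally, (2) has exponentially many constraints, and we do not know whether the plateau can be reached in polynomial time with $p$ stored numbers.

## A Proof of Theorem 1

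Take $K$ so large that $sL^2\le T^{1/2}$ and $\bar kL\le T$. We use two elementary facts.

* If $\|a'-a\|_\infty\le\tau$, then each entry of $\mathcal S(a',\tau)$ lies between zero and the corresponding entry of $a$, and is within $2\tau$ of that entry.
* If $\|a\|\le C_0$ and $\|a-a^{(j)}\|\le C_0j^{-\nu}$ for all $j$, then the $j$th largest absolute entry of $a$ is at most $Cj^{-\nu-1/2}$. To see this, sum the squares of the entries with ranks in $(j/2,j]$.

### A.1 The fitted model

Let $\Delta=\beta-\hat\beta$ and $\hat e=\hat\Omega P_1\{b(Y-\gamma_0)\}$. Condition on the covariates of the first fold. By (2), for each fixed $\bar k$-sparse $a$,
$$a^\top\hat e\ \text{ is centered and sub-Gaussian with variance proxy }C\|a\|^2/T.\tag{5}$$

**Lemma 1** (Errors of the fitted model). *With probability $1-o(1)$, (2) is feasible, $\hat\beta$ has at most $Cs$ nonzero entries, $\|\hat\beta\|\le C_0$, and*
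$$\|\Delta\|_\infty+\|\hat\Delta\|_\infty\le C\lambda,\qquad\|\Delta\|\le Cs^{1/2}\lambda,\qquad\|\Delta\|_1\le Cs\lambda.$$
*On the same event, every $j$-sparse $a$ with $j\le\bar k$ satisfies*
$$|a^\top(\hat\Delta-\Delta-\hat e)|\le C\lambda^2\|a\|\{(js)^{1/2}+s\}.\tag{6}$$

*Proof.* For unit vectors $a,a'$, the products $(a^\top Q^{-1}b)(b^\top a')$ and $(a^\top Q^{-1}b)(b^\top Q^{-1}a')$ are subexponential. Take $1/4$-nets of the unit spheres on all supports of size $j$. This gives at most $(9p)^{2j}$ pairs. Since $jL\le T$, Bernstein's inequality and a union bound show that $Q^{-1}$ satisfies (2) with probability $1-o(1)$.

The sorted entries of $\beta$ are at most $Cj^{-\zeta-1/2}$. Hence $\|\beta\|_1\le C$, $\|\beta-\beta^{(s)}\|_1\le CsT^{-1/2}$, and at most $Cs$ entries have size $\lambda$ or more. By (5), $\|\hat e\|_\infty\le C\lambda$ with probability $1-o(1)$. Therefore
$$\|\hat\Omega P_1(bY)-\beta\|_\infty\le\|\hat\Omega\hat Q-I\|_{(1)}\|\beta\|_1+\|\hat e\|_\infty\le C\lambda.$$
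It follows that $\hat\beta_j$ lies between $0$ and $\beta_j$, and that $|\Delta_j|\le\min(|\beta_j|,C\lambda)$. This proves the claims about $\hat\beta$ and $\Delta$.

Next, $\hat\Delta-\Delta-\hat e=(\hat\Omega\hat Q-I)\Delta$. Split the sorted entries of $\Delta$ into consecutive groups of size $j$. The norms of the groups sum to at most $\|\Delta\|+j^{-1/2}\|\Delta\|_1$, so (2) gives (6). Taking $j=1$ and using $s\lambda\le1$ bounds $\|\hat\Delta\|_\infty$. ∎

### A.2 Main result

*Proof of Theorem 1.* We use a fixed number of events, and choose the constants so that their failure probabilities sum to at most $q_0$. We may assume $n\le T$. Indeed, at $n=T$ we have $f=1$, and the bound proved below is already $C(N^{-1/2}+T^{-1/2})$. Thus $s\le k\le\bar k$.

1. *Storage.* With probability $1-o(1)$, every stored number is at most $p^2$ in absolute value. Round each to a multiple of $p^{-10}$, so that a number and its position take $O(L)$ bits. The rounding errors are absorbed in the constants below.

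   The vector $\hat\beta$ takes $O(sL)=o(B)$ bits. By Markov's inequality, $\tilde\Delta$ takes at most $B/4$ bits except with small probability. When used, $\hat c$ and the batches take $O(pL+Hn_1pL)\le B/2$ bits. On overflow, or if (2) is infeasible, store a default value.

2. *Target noise.* With probability $1-o(1)$, $\|\hat M-M\|_\infty\le C(L/N)^{1/2}$. Then $|\mu_j|\le|M_j|$ for all $j$, and so
$$\|\mu^{(j)}\|_1\le Cj^{1/2-\eta},\qquad\|\mu-\mu^{(j)}\|\le Cj^{-\eta},\qquad\|\mu-\mu^{(j)}\|_\infty\le Cj^{-1/2-\eta}.\tag{7}$$
Write
$$\theta_0-\hat M^\top\hat\beta=(M-\hat M)^\top\hat\beta+(M-\mu)^\top\Delta+\mu^\top\Delta.$$
The first term is $O_p(N^{-1/2})$ by independence of the samples. The second is at most $C(L/N)^{1/2}s\lambda\le CN^{-1/2}$. It remains to show that the corrections in (4) estimate $\mu^\top\Delta$. From now on we condition on the target sample.

3. *Very small summaries.* If $f\le1/s$, there is no correction. By (7) and Lemma 1,
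$$|\mu^\top\Delta|\le\|\mu^{(s)}\|_1\|\Delta\|_\infty+\|\mu-\mu^{(s)}\|_\infty\|\Delta\|_1\le C\lambda s^{1/2-\eta}.$$
Here $s\le CLk_1$, so the theorem holds. Assume henceforth that $f>1/s$.

4. *The $k$ largest entries.* Put $a=\mu^{(k)}-\mu^{(j_0)}$. If $f<1$, then
$$|\mu^{(j_0)\top}\Delta|\le C\lambda j_0^{1/2-\eta},\qquad E[\{a^\top(\tilde\Delta-\hat\Delta)\}^2\mid\hat\Delta]\le\|a\|^2\|\hat\Delta\|_\infty^2/f\le C\lambda^2j_0^{1-2\eta}.$$
Since $j_0\le CLk_1$, these errors are $O_p(LT^{-1/2}k_1^{1/2-\eta})$. They vanish if $f=1$.

   Split $a$ according to the ranks $[2^i,2^{i+1})$ in $\mu$. The $i$th piece has at most $2^i$ entries and norm at most $C2^{-i\eta}$. Summing (6) over the pieces and using (5) gives
$$|a^\top(\hat\Delta-\Delta)|\le C\lambda^2\{s^{1/2}k^{1/2-\eta}+s\log(2k)\}+O_p(T^{-1/2}).$$
The term $\lambda^2s\log(2k)$ is $O(T^{-1/2})$.

5. *The remaining entries when $n\le(sT)^{1/2}$.* Here $k=\bar k$, and
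$$|h_0^\top\Delta|\le Ck^{-1/2-\eta}s\lambda\le CL^{1/2}s^{1/2}k^{1/2-\eta}/T.$$

6. *The remaining entries when $n>(sT)^{1/2}$.* Put $\lambda_1=(L/n_1)^{1/2}$, which is at most one for large $K$. The vector $h_i$ is independent of batch $i$. By Bernstein's inequality, with probability $1-o(1)$,
$$\|(\hat Q_i-Q)h_i\|_\infty/C_0\le C\lambda_1\|h_i\|\qquad(i<H).$$
Let $d_i=(I-Q/C_0)h_i-h_{i+1}$. The soft thresholding fact yields
$$\|h_{i+1}\|\le\|(I-Q/C_0)h_i\|\le(1-C_0^{-2})\|h_i\|,\qquad\|d_i\|_\infty\le C\lambda_1\|h_i\|.$$
In particular $\|h_H\|\le\|h_0\|/T$. Telescoping gives $Q\hat\rho=h_0-h_H-\sum_{i<H}d_i$. Hence
$$\|\hat\rho\|\le C\|h_0\|,\qquad\|Q\hat\rho-h_0\|_\infty\le C\lambda_1\|h_0\|.$$
Given the first and third folds, $\hat\rho^\top\hat c$ has mean $\hat\rho^\top Q\Delta$ and variance at most $C/T$. Consequently
$$|\hat\rho^\top\hat c-h_0^\top\Delta|\le C\lambda_1\|h_0\|s\lambda+O_p(T^{-1/2}).\tag{8}$$
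As $k\asymp sT/n$, the first term is at most $CL^2k^{-\eta}s(Tn)^{-1/2}\le CL^2s^{1/2}k^{1/2-\eta}/T$.

Adding these errors proves the theorem. ∎

*Proof of Proposition 1.* The analyst rounds the entries of $\mu$ toward zero to multiples of $T^{-1/2}$ and sends the result $\mu'$. On the event of step 2, $\|\mu'\|\le C_0$, so $\mu'$ has $O(T)$ nonzero entries. The trainer runs (3) from $h_0=\mu'$, with batches of size $n_1\asymp T/\log T$, and returns $\hat\beta$ and $\hat\rho^\top\hat c$. The analyst reports $\hat M^\top\hat\beta+\hat\rho^\top\hat c$. Step 2, inequality (8) and the bound $|(\mu-\mu')^\top\Delta|\le CT^{-1/2}s\lambda$ complete the proof. ∎

## B Proof of Theorem 2

We use two published inequalities.

**(I)** (Ricard and Xu, 2016, Corollary 4.) Let $f=\sum_Af_A$ be the Hoeffding decomposition of a bounded function of finitely many independent variables. For $q\ge2$,
$$\|f\|_{L^q}^2\le\sum_A(q-1)^{|A|}\|f_A\|_{L^q}^2.$$

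**(II)** (Chen et al., 2015, Theorem 1(i).) Let $x_1,\dots,x_\ell$ be standard Gaussian vectors that are jointly Gaussian, with joint covariance at most $4I$. For measurable sets $A_j$,
$$\Pr(x_j\in A_j\text{ for all }j)\le\prod_j\Pr(x_j\in A_j)^{1/4}.$$

### B.1 A hidden direction

Take $k$ blocks of $D$ coordinates, with $kD\le p$. A *direction* is a list $v=(J_i,\sigma_i)_{i\le k}$ with $J_i\in\{1,\dots,D\}$ and $\sigma_i=\pm1$. We identify it with the unit vector that has entry $\sigma_ik^{-1/2}$ at position $(i,J_i)$.

A law $\pi$ of $v$ is *spread* if the pairs $(J_i,\sigma_i)$ are independent and each value of each pair has probability at most $1/D$. The uniform law is spread.

Suppose $0\le a\le a_0$ and $\bar a=8a_0L^{1/2}\le1/2$. Let $\ell_a(y)=\exp(ay-a^2/2)$, and let $\psi$ be $\ell_a-1$ clipped to $[-\bar a,\bar a]$. For $x\in\mathbb R^{kD}$, define
$$\varphi_i(x,v)=\psi(\sigma_ix_{iJ_i})-E_\pi\psi(\sigma_ix_{iJ_i}),\qquad\Lambda_a(x,v)=\prod_{i\le k}(1+\varphi_i)=\sum_{A\subseteq\{1,\dots,k\}}\ \prod_{i\in A}\varphi_i.$$
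Since $|\varphi_i|\le1$, the function $\Lambda_a(x,\cdot)$ is a probability density with respect to $\pi$.

Let $\Lambda_a^{\le d}$ and $\Lambda_a^{>d}$ be the sums over $|A|\le d$ and $|A|>d$. For a function $g(v)$ with values in $[0,1]$, put $\Phi_{g,a}(x)=E_\pi(g\Lambda_a^{>d})$. Counting subsets gives
$$|\Lambda_a^{\le d}|\le(k+1)^d,\qquad|\Phi_{g,a}|\le2(k+1)^d.\tag{9}$$

**Lemma 2** (Expansion of the likelihood ratio). *Let $\pi$ be spread and $x$ standard Gaussian. Then*
$$EE_\pi\Big|\prod_i\ell_a(\sigma_ix_{iJ_i})-\Lambda_a(x,v)\Big|\le CkD^{-1/2}.\tag{10}$$
*If $q\ge2$ and $8q\bar a^2/D\le\varrho^2\le1$, then*
$$\|\Phi_{g,a}\|_{L^q}\le\varrho^{d+1}.\tag{11}$$

*Proof.* Clipping has no effect on $|y|\le3L^{1/2}$. For standard normal $y$, Gaussian tail bounds therefore give $E|\ell_a-1-\psi|\le4p^{-2}$, and hence $|E\psi|\le4p^{-2}$. The variable $E_\pi\psi(\sigma_ix_{iJ_i})$ is a sum of $D$ independent terms. Its mean is $E\psi$ and its variance is at most $2\bar a^2/D$. Thus
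$$EE_\pi|\ell_a(\sigma_ix_{iJ_i})-1-\varphi_i|\le CD^{-1/2}.$$
Both sides of the difference in (10) are products of densities on independent blocks. Summing over the blocks proves (10).

For (11), let $g=\sum_Ag_A$ be the Hoeffding decomposition under $\pi$, and put $\psi^\circ=\psi-E\psi$. The functions $\prod_{i\in A}\varphi_i$ and $g_A$ are centered in each pair $(J_i,\sigma_i)$ with $i\in A$. Also, $\varphi_i-\psi^\circ(\sigma_ix_{iJ_i})$ does not depend on $v$. Hence
$$E_\pi\Big(g\prod_{i\in A}\varphi_i\Big)=E_\pi\Big\{g_A\prod_{i\in A}\psi^\circ(\sigma_ix_{iJ_i})\Big\}=\sum_{j\in\{1,\dots,D\}^A}f_{A,j}(x),$$
where $f_{A,j}$ is the contribution of the event $J_A=j$.

The function $f_{A,j}$ depends only on $(x_{ij_i})_{i\in A}$ and is centered in each of these variables. So the $f_{A,j}$ with $|A|>d$ are the Hoeffding components of $\Phi_{g,a}$. By the Cauchy–Schwarz inequality, $|\psi^\circ|\le2\bar a$ and $\pi(J_A=j)\le(2/D)^{|A|}$,
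$$f_{A,j}^2\le(8\bar a^2/D)^{|A|}E_\pi(g_A^21_{J_A=j}).$$
Inequality (I) now gives $\|\Phi_{g,a}\|_{L^q}^2\le\sum_{|A|>d}\varrho^{2|A|}E_\pi g_A^2\le\varrho^{2(d+1)}$. ∎

### B.2 Replacing a recorded confounder

Fix $y\in\mathbb R^T$ with $\|y\|\le2$. Consider two ways to generate a list $w_1,\dots,w_D$ and a vector $w$ in $\mathbb R^T$.

* *Recorded.* One uniformly chosen member of the list is $N(y,I)$, and $w$ equals that member. The other members are independent $N(0,I)$.
* *Unobserved.* All members are independent $N(0,I)$, and $w\sim N(y,I)$ is independent of the list.

In both cases, draw $v$ independently from a spread law $\pi$. Set $W=\tau wv^\top+G$, where $G$ is an independent $T\times kD$ standard Gaussian matrix.

**Lemma 3** (Replacement). *There are absolute constants $c,C$ with the following property. Suppose that $B\ge T\ge C$, $1\le L\le cT$, $\tau^2TL/k\le c$, and*
$$\varrho^2:=C\tau^2L^2B/(kD)\le1.$$
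*Let $F$ be a function of $(W,w_1,\dots,w_D)$ with at most $2^B$ values. To each value attach a function $g_F(v)$ with values in $[0,1]$. For every integer $d\ge0$, the expectations of $g_F(v)$ in the two experiments differ by at most*
$$C\big[\varrho^{d+1}+kD^{-1/2}+(k+1)^d\{(T/D)^{1/2}+e^{-cT}\}\big].$$

*Proof.*

1. *A common reference law.* Let $W$, the list, and a second list $w_1',\dots,w_D'$ be independent and standard Gaussian. Define
$$x(w)=W^\top w/\|w\|,\qquad a(w)=\tau\|w\|k^{-1/2},\qquad\omega(w)=e^{y^\top w-\|y\|^2/2}1_{\|w\|\le2T^{1/2}}.$$
Then $E\omega^2\le e^4$. Given $(w,v)$, the likelihood ratio of $W$ is $\prod_i\ell_{a(w)}\{\sigma_ix(w)_{iJ_i}\}$.

   Apply (10) with $a_0=2\tau(T/k)^{1/2}$. Up to an error $C(kD^{-1/2}+e^{-cT})$, the expectation in the recorded experiment is
$$EE_\pi\Big[g_F(v)\,\frac1D\sum_j\omega(w_j)\Lambda_{a(w_j)}\{x(w_j),v\}\Big].\tag{12}$$
Terms with $\omega=0$ are read as zero. The unobserved experiment gives the same formula with $w_j'$ in the sum, while $F$ is still computed from $W$ and the first list.

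2. *Low degrees.* Put $\chi(w)=\omega(w)\Lambda^{\le d}_{a(w)}\{x(w),v\}$. Since $0\le g_F\le1$, the low-degree parts of the two formulas differ by at most
$$EE_\pi\Big|\frac1D\sum_j\{\chi(w_j)-\chi(w_j')\}\Big|.$$
Given $(W,v)$, the summands are independent and centered. By (9), this quantity is at most $C(k+1)^dD^{-1/2}$.

3. *Few members of the list have a large remainder.* Let $\ell=\lfloor c'T/L\rfloor$ for a small absolute $c'$. Except with probability $e^{-cT}$, every $w_j$ has norm at least $\frac34T^{1/2}$, and every matrix formed from $\ell$ of them has operator norm at most $\frac32T^{1/2}$. This follows from Gaussian concentration and a union bound over at most $D^\ell\le e^{c'T}$ subsets.

   Fix such a list. Any $\ell$ of the vectors $x(w_j)$ are standard and jointly Gaussian, with joint covariance at most $4I$. Set $q=4(B+T)/\ell+4L$. Then $q\le CBL/T$, so $8q\bar a^2/D\le\varrho^2$.

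   Call $j$ *bad for $g$* if $\omega(w_j)>0$ and $|\Phi_{g,a(w_j)}\{x(w_j)\}|>e\varrho^{d+1}$. For fixed $g$ and $j$, this has probability at most $e^{-q}$ by (11) and Markov's inequality. By (II), the probability that one of the $2^B$ functions has $\ell$ bad indices is at most
$$2^BD^\ell e^{-q\ell/4}\le e^{-T}.$$

4. *High degrees.* Outside the exceptional events of step 3, the following holds simultaneously for all $2^B$ functions, by (9) and the Cauchy–Schwarz inequality:
$$\frac1D\sum_j\omega(w_j)|\Phi_{g,a(w_j)}\{x(w_j)\}|\le\big\{e\varrho^{d+1}+2(k+1)^d(\ell/D)^{1/2}\big\}\Big\{\frac1D\sum_j\omega(w_j)^2\Big\}^{1/2}.$$
The exceptional events contribute at most $C(k+1)^de^{-cT}$ to the expectation of the maximum over $g$, by the same two inequalities. This bounds the high-degree part of (12). Because the bound covers the maximum over $g$, it applies equally to the second list.

Adding the bounds from steps 1, 2 and 4 proves the lemma. ∎

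### B.3 Main result

*Proof of Theorem 2.* We may assume $\delta\le1/4$. Put $\varepsilon=T^{-\delta/2}$ and $d=\lceil4/\delta\rceil$, so that $\varepsilon^d\le T^{-2}$. For each $k<T$ used below, put $D=\lfloor p/(2k)\rfloor$. Choose $K$ so large that $L\le\varepsilon^{-1/2}$ and $D\ge T^{2d+10}$. All $o(1)$ terms are uniform as $T\to\infty$. Covariates that we do not specify are independent standard normal.

1. *The parametric terms.* Take $X\sim N(0,I)$ and standard normal regression errors, and let $e_1$ be the first coordinate vector. With $\beta=e_1$, compare $Z\sim N(0,I)$ and $Z\sim N(cN^{-1/2}e_1,I)$. With $Z\sim N(e_1,I)$, compare $\beta=0$ and $\beta=cT^{-1/2}e_1$. Each Kullback–Leibler divergence is $c^2/2$, so $R(B)\ge c'(N^{-1/2}+T^{-1/2})$.

2. *Reduction to testing.* For each term of (1) we construct two priors, indexed by $\iota\in\{0,1\}$. Under both, $v$ is a uniform direction and $Z\sim N(k^{-\eta}v,I)$. The vector $M=k^{-\eta}v$ satisfies Assumption 2.

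   Suppose that, with probability $1-o(1)$, each prior draws a law in the model and $\theta_0$ lies within $o(\Theta)$ of a constant, the two constants being $\Theta$ apart. Let $g_F(v)$ be the probability, given $F$ and $v$, that $\hat\theta$ exceeds their midpoint. This function does not depend on $\iota$. If $R(B)<\Theta/3$, then for some procedure the two expectations of $g_F(v)$ differ by at least $1/2-o(1)$.

   It therefore suffices to show that this difference is $o(1)$, uniformly over procedures. We may condition on any shared randomness.

3. *The first term of (1).* If $k_1<1$, step 1 suffices. Otherwise take $k=\lfloor k_1\rfloor$, and let
$$Y\sim N(0,1),\qquad X=\iota\varepsilon(k/T)^{1/2}Yv+N(0,I).$$
Then $\beta=\iota\varepsilon(k/T)^{1/2}v/(1+\varepsilon^2k/T)$. It has at most $s$ nonzero entries, each of size at most $T^{-1/2}$, so the law is in the model. The separation is $\Theta\asymp\varepsilon T^{-1/2}k^{1/2-\eta}$.

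   Write $\mathbf Y$ and $\mathbf X$ for the outcome vector and the design matrix. Condition on $\mathbf Y$, with $\|\mathbf Y\|\le2T^{1/2}$. The likelihood ratio is the product in (10), with $x=\mathbf X^\top\mathbf Y/\|\mathbf Y\|$ and $a\le2\varepsilon$. Use Lemma 2 with degree $0$ and $q=B$. The two expectations differ by at most
$$CkD^{-1/2}+E\max_F|\Phi_{g_F,a}(x)|\le o(1)+C(B\varepsilon^2L/D)^{1/2}=o(1).$$
Here we bounded the maximum of $2^B$ variables by twice their largest $L^B$ norm, and used $B/D\le4nk\le4$.

4. *Parameters for the second term.* If $k_2<T/s$, step 1 again suffices. Otherwise take $k=\lfloor k_2\rfloor$, so that $k\ge T/(2s)\ge s$. Put
$$\kappa=\varepsilon^2(k/T)^{1/2},\qquad t_0=\kappa(s/k)^{1/2}=\varepsilon^2(s/T)^{1/2}.$$
Lagrange interpolation at the nodes $z_j=j\varepsilon/d$, $0\le j\le d$, gives $P(t_0)=\sum_jl_jP(z_j)$ for every polynomial $P$ of degree at most $d$. The weights sum to one, and $|l_j|\le Ct_0/\varepsilon=o(1)$ for $j\ge1$. With $\delta_z$ denoting a point mass, the positive measures
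$$l_0\delta_0+\sum_{j\ge1}l_j^+\delta_{z_j},\qquad\delta_{t_0}+\sum_{j\ge1}l_j^-\delta_{z_j}$$
therefore have equal moments of orders $0,\dots,d$.

   Normalize both. Let $\nu_0$ be the first, and let $\nu_1$ be the second translated by $-t_0$. If $\xi\sim\nu_\iota$, then $|\xi|\le\varepsilon$ and $\Pr(\xi\ne0)\le Ct_0/\varepsilon$. Moreover, $\xi+\iota t_0$ lies in $[0,\varepsilon]$, and its first $d$ moments do not depend on $\iota$.

5. *The two priors.* Use a first group $X'$ of $kD$ covariates, which carries $v$, and a second group $X''$ of $s$ blocks of size $D$. Choose one position uniformly in each block of $X''$, and let $u$ have entry $s^{-1/2}$ at these positions. Draw $\xi_1,\dots,\xi_k$ independently from $\nu_\iota$, and let $\beta^*$ have entry $\sigma_i\xi_iT^{-1/2}$ at $(i,J_i)$. Both vectors vanish elsewhere. With independent noises, generate each observation by
$$Y\sim N(0,1),\qquad X''=\iota(s/T)^{1/2}Yu+N(0,I),\qquad X'=Y\beta^*+\kappa(u^\top X'')v+N(0,I).$$
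Completing the square in $Y$ shows that $Y$ given $X$ is normal, with variance $1/V$ and coefficients
$$\beta=V^{-1}\big(\beta^*,\ \{\iota(s/T)^{1/2}-\kappa v^\top\beta^*\}u\big),\qquad V=1+\iota s/T+\|\beta^*\|^2.$$

   The expected number of nonzero $\xi_i$ is at most $Ckt_0/\varepsilon\le C\varepsilon s$, because $k\le(sT)^{1/2}$. With probability $1-o(1)$ there are at most $s$. Then $\beta$ has at most $2s$ nonzero entries, each of size at most $2T^{-1/2}$. Also $V=1+o(1)$, and $Q-I$ has operator norm $o(1)$. So the law is in the model.

   The parameter is $\theta_0=V^{-1}k^{-\eta}(kT)^{-1/2}\sum_i\xi_i$. The two means of $\sum_i\xi_i$ are $O(kt_0)$ and differ by $kt_0$. Its variance is at most $Ckt_0\varepsilon$. This is $o(k^2t_0^2)$, because $kt_0/\varepsilon\ge\varepsilon(T/s)^{1/2}/2\to\infty$. Step 2 thus applies with
$$\Theta=k^{-\eta}(k/T)^{1/2}t_0=\varepsilon^2s^{1/2}k^{1/2-\eta}/T.$$

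6. *Replacing the confounders one at a time.* Fix $\iota$, and let $w^l\in\mathbb R^T$ be the chosen column in block $l$ of $\mathbf X''$. Given $\mathbf Y$, it is $N(y,I)$ with $y=\iota T^{-1/2}\mathbf Y$, and
$$\mathbf X'=\mathbf Y\beta^{*\top}+\kappa s^{-1/2}\sum_{l\le s}w^lv^\top+G.$$
Define hybrid $l$ by making the first $l$ blocks of $\mathbf X''$ pure noise and drawing $w^1,\dots,w^l$ separately from $N(y,I)$. Hybrid $0$ is the actual experiment.

   To compare hybrids $l-1$ and $l$, write $\mathbf X'=2^{-1/2}(W_1+W)$, where
$$W=\tau w^lv^\top+G_2,\qquad W_1=2^{1/2}\mathbf Y\beta^{*\top}+\tau\sum_{l'\ne l}w^{l'}v^\top+G_1,\qquad\tau=\kappa(2/s)^{1/2},$$
and $G_1,G_2$ are independent standard Gaussian matrices.

   Condition on $\mathbf Y$, the $\xi_i$, the $w^{l'}$ with $l'\ne l$, the other blocks of $\mathbf X''$, the unused covariates, and $W_1$. These variables and $v$ have the same joint law in both hybrids. Given $\mathbf Y$, they are independent of block $l$, $w^l$ and $G_2$. The summary is now a function of $W$ and block $l$. What remains are the two experiments of Lemma 3, with $\pi$ equal to the conditional law of $v$.

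   We check that this law is spread. Before conditioning on $W_1$, its column $(i,J_i)$ has mean $\sigma_iy_i$, where
$$y_i=(2/T)^{1/2}\xi_i\mathbf Y+\tau k^{-1/2}\sum_{l'\ne l}w^{l'},$$
and its other columns have mean zero. By Bayes' rule, $\pi$ is a product law with
$$\pi_i(J,\sigma)\propto\exp(\sigma y_i^\top W_{1,iJ}).$$
Except with probability $e^{-cT}$, both $\|\mathbf Y\|$ and $\|s^{-1/2}\sum_{l'\ne l}w^{l'}\|$ are at most $2T^{1/2}$. Then $\|y\|\le2$ and $\|y_i\|\le6\varepsilon$. Except with further probability $2/p$, all the exponents are $O(\varepsilon L^{1/2})=o(1)$. Each atom of $\pi_i$ is then at most $1/D$, as required.

   Finally, $\tau^2TL/k=2\varepsilon^4L/s=o(1)$. Since $kD\ge p/4$ and $k\le sT/n$,
$$\varrho^2\le C\varepsilon^4L^2\,\frac{kn}{sT}\le\varepsilon^2.$$
By Lemma 3 and our choices of $d$ and $D$, each replacement changes $Eg_F(v)$ by $O(T^{-2})$. The $s$ replacements together change it by $o(1)$.

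7. *The last hybrids.* In hybrid $s$, the matrix $\mathbf X''$ is pure noise, and
$$s^{-1/2}\sum_lw^l=\iota(s/T)^{1/2}\mathbf Y+G_0,$$
where $G_0\sim N(0,I)$ is independent of $\mathbf Y$. Column $(i,J_i)$ of $\mathbf X'$ is
$$\sigma_i\{(\xi_i+\iota t_0)T^{-1/2}\mathbf Y+\kappa k^{-1/2}G_0\}+N(0,I).$$
Condition on $(v,\mathbf Y,G_0)$, whose law does not depend on $\iota$, and suppose $\|\mathbf Y\|\le2T^{1/2}$. The two laws of the training data differ only in the projections of these $k$ columns on $\mathbf Y$.

   After removing known signs and shifts, the projections are independent Gaussian location mixtures. Their mixing laws are supported in $[0,2\varepsilon]$ and share their first $d$ moments. The Hermite expansion $\ell_a=\sum_ja^j\mathrm{He}_j/j!$ bounds each total variation distance by
$$\Big\{\sum_{j>d}(2\varepsilon)^{2j}/j!\Big\}^{1/2}\le C\varepsilon^{d+1}.$$
The distance for all $k$ columns is at most $Ck\varepsilon^{d+1}=o(1)$.

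Steps 6 and 7 show that the expectations of $g_F(v)$ under the two priors differ by $o(1)$. Hence $R(B)\ge\Theta/3$ for the separation in step 5. Combining this with steps 1 and 3, and recalling that $\varepsilon^2=T^{-\delta}$, proves the theorem. ∎
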